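# Sub-Auction Losses of Optimal Order for Welfare Maximization in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Feng, Robertson and Koyejo (2023) bound the welfare that a click-through rate (CTR) model loses in an ad auction by the excess risk of a pairwise ranking loss. Their bound is one-sided, and their conclusion that minimizing the loss maximizes welfare needs the true CTR to lie in the model class. We strengthen it to a two-sided bound. For $n$ ads and $K\le n/4$ slots, we construct a calibrated loss whose excess risk is at least the welfare regret and exceeds it by at most an $\eta$ fraction of the optimal welfare. Each term of the loss involves at most $2\sqrt{K(n-K)}+\sqrt{2n\ln(1/\eta)}+7\sqrt n$ ads. Its minimizer is nearly best in any model class. The result covers advertiser-dependent slot effects and, separately, matroid constraints on the winners. For $\eta\le 1/(4000K^2)$, we determine the number of ads that any loss must compare for this guarantee, to within $12\sqrt n$. We also give smooth versions of the losses and a sharp guarantee for labels produced by a teacher network.

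## 1 Introduction

An advertising platform allocates slots by multiplying each cost-per-click bid by a predicted CTR. The welfare of the auction therefore depends on the loss used to train the CTR model. Lyu et al. (2023), henceforth LFRK, proposed a weighted pairwise ranking loss. Their main theorem (Theorem 3.2) bounds single-slot welfare regret by the excess risk of this loss, with no assumption on the distribution of the expected costs-per-impression (eCPMs).

That theorem has three limitations. First, it gives no converse, so between two imperfect models the loss may prefer the one with far less welfare. Second, the passage to several slots needs position effects that are the same for all advertisers. Third, the bounds for the differentiable surrogates (their Theorems 3.4 and 4.4) contain additive terms that persist even with a perfect teacher.

We address these limitations through the *order* of a loss, the largest number of ads that appear in one of its terms. The loss of LFRK has order 2. At order $n$ the problem is trivial, because negative realized welfare is itself a loss. We find how far below $n$ the order can go.

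**Our Contributions.**

- We construct a calibrated loss of order $O(\sqrt{n(K+\ln(1/\eta))})$ whose excess risk lies between the welfare regret and the regret plus $\eta$ times the optimal welfare (Theorem 3.1). For one slot, the bound is at least as strong as that of LFRK on every instance. It yields a best-in-class guarantee without realizability.
- The same coefficients work for all position multipliers, for matroid constraints, and for CTRs that depend arbitrarily on the ad and the slot.
- For small $\eta$, the order is optimal among all losses up to an additive $12\sqrt n$ (Theorem 3.5). At order $o(\sqrt n)$, every loss can select a model of zero welfare over a nearly perfect one (Proposition 3.6).
- We smooth the losses without losing calibration. With one slot, bids at most $B$ and a teacher of squared error $\epsilon$, the additive error becomes arbitrarily close to $B\sqrt{2n\epsilon}$ (Theorem 4.1). The corresponding term in LFRK is at least $n(n-1)B/2$.

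### 1.1 Related Works

**Losses for Ad Auctions.** Chapelle (2015), Vasile et al. (2017) and Hummel and McAfee (2017) derive losses from a model of the highest competing bid. LFRK remove that model, and theirs is the closest work to this one. Xie (2026) relates relative CTR errors to changes in winners and prices.

**Learning-to-Rank.** Regret bounds for positional metrics were proved by Cossock and Zhang (2008) and Calauzènes et al. (2013). Cao et al. (2025) obtain linear regret bounds from convex smooth losses for general discrete targets. These bounds measure regret from the Bayes risk, so they do not compare two misspecified models. Bounds relative to a class involve minimizability gaps (Awasthi et al., 2022). Pu et al. (2026) transfer regret in both directions between AUC and NDCG, with factors that grow with the list length. Krichene and Rendle (2020) show that ranking metrics computed on sampled items are biased, and fit corrections to them.

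**Polynomial Approximation.** Our loss uses the idea of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; Sherstov, 2009). The scale $\sqrt{n(K+\ln(1/\eta))}$ is the known approximate degree of a threshold function (Paturi, 1992; de Wolf, 2008). Discrete Chebyshev polynomials have been used for related purposes (Alman et al., 2016; Williamson, 2026), and their asymptotics are known (Pan and Wong, 2013). Uniform approximation of welfare does not by itself give calibration or an exact upper bound on regret. We obtain both from signed measures that are positive on subcubes, in the spirit of Sherali and Adams (1990), and from the locality of linear programs used in sampling arguments (Gärtner and Welzl, 2001).

## 2 Models and Preliminaries

Throughout, $n\ge16$ and $1\le K\le n/4$. Ad $i\in[n]$ has features $x_i$ and a CTR vector $p^*(x_i)\in[0,1]^L$, with one coordinate for each way of displaying it. It also has a bid $b_i\in(0,\infty)^L$ and a label $y_i$ whose mean, given all bids and features, is $p^*(x_i)$. LFRK treat $L=1$, with $y_i$ a click indicator.

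Let $\mathcal D=\{(b_i,x_i,y_i)\}_{i=1}^n$. Products of vectors are coordinatewise. A model $f$ maps features to $[0,1]^L$. The true and predicted eCPMs are
$$v_i=b_i\,p^*(x_i),\qquad u_i=b_i\,f(x_i).$$
We do not assume that $p^*$ belongs to the model class $\mathcal H$.

An allocation is an array $z\in\mathbb R_{\ge0}^{n\times L}$. Its *winners* are the ads with $z_i\neq0$, and its welfare is $\langle v,z\rangle$.

**Definition 2.1.** A *$K$-slot environment* is a polytope $\mathcal P$ of allocations, containing $0$, with two properties. Every vertex has at most $K$ winners. If $z,z'$ are adjacent vertices, then at most one winner of $z'$ is not a winner of $z$.

**Example 2.2.** The following are $K$-slot environments.

*(a) Position auctions.* Let $L=1$ and $1=\alpha_1\ge\dots\ge\alpha_K\ge0$. Take the polymatroid
$$\Big\{z\ge0:\ \sum_{i\in S}z_i\le\alpha_1+\dots+\alpha_{\min(K,|S|)}\ \text{ for all }S\subseteq[n]\Big\}.$$
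Its vertices are the greedy vectors (Edmonds, 1970), which have at most $K$ nonzero entries. The greedy maximizer depends only on the signs and order of the objective's coordinates, so every edge is parallel to some $e_i$ or $e_i-e_j$. This is the model of LFRK.

*(b) Matroid constraints.* Replace $|S|$ above by the rank of $S$ in a matroid, for instance one that caps the number of winners per advertiser. The same argument applies.

*(c) Advertiser-dependent slot effects.* Let $L=K$, and let $\mathcal P$ be the convex hull of the matchings between ads and slots. Adjacent matchings differ by one alternating path or cycle. A new winner must be an endpoint of the path. If both endpoints are ads, the two end edges belong to different matchings, so only one endpoint is new.

For $J\subseteq[n]$, let $\mathcal P_J$ be the face of $\mathcal P$ on which all winners lie in $J$. The *sub-auction* on $J$ selects the lexicographically largest maximizer $z_f(J)$ of $\langle u,\cdot\rangle$ over $\mathcal P_J$. In a position auction, this sorts $J$ by predicted eCPM and breaks ties by index. Put
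$$W_f(J)=\langle v,z_f(J)\rangle,\qquad W_*(J)=W_{p^*}(J),\qquad \mathrm{Reg}_f(J)=W_*(J)-W_f(J).$$
We omit $J$ when $J=[n]$.

**Definition 2.3.** A loss has *order at most $d$* if it has the form
$$\ell(f;\mathcal D)=\sum_{|J|\le d}\phi_J\big(f;(b_i,x_i,y_i)_{i\in J}\big)$$
for some real-valued functions $\phi_J$. Its conditional risk is $\mathcal R(f)=\mathbb E_y[\ell(f;\mathcal D)]$, and its excess risk is $\mathcal E(f)=\mathcal R(f)-\mathcal R(p^*)$. It is *calibrated* if $\mathcal E(f)\ge0$ for all $f$ and $\mathcal D$.

The functions $\phi_J$ are arbitrary, except that they may not depend on the distribution of $\mathcal D$. A loss of order $d$ can be estimated without bias from a log that keeps only $d$ random candidates per auction.

### 2.1 Welfare Maximization and Sub-Auctions

With one slot, the regret on a pair is $|v_i-v_j|$ if the pair is misranked and zero otherwise. Theorem 3.2 of LFRK can therefore be written as
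$$W_*-W_f\le\sum_{|J|=2}\mathrm{Reg}_f(J).\tag{1}$$
The right side is half the excess risk of their loss. It can order models very differently from the left side.

**Example 2.4.** Let $v_i=1-(i-1)/n$. Suppose $f$ puts ad 1 first and reverses the rest, while $g$ puts ad $n$ first and orders the rest correctly. Then $W_f=1$ and $W_g=1/n$. The right side of (1) is $(n-1)(n-2)/6$ for $f$ and only $(n-1)/2$ for $g$.

We will combine sub-auctions of several sizes, with weights of both signs. For $\mu=(\mu_0,\dots,\mu_n)\in\mathbb R^{n+1}$ and disjoint sets $A,N\subseteq[n]$ of sizes $a$ and $r$, define
$$\lambda_\mu(a,r)=\sum_{J:\ A\subseteq J,\ J\cap N=\emptyset}\mu_{|J|}.$$

**Proposition 2.5 (Reduction to One Variable).** *Suppose $\mu_0=\dots=\mu_K=0$ and $\lambda_\mu(K+1,r)\ge0$ for $0\le r\le n-K-1$. Then in every $K$-slot environment, for all $f$ and $\mathcal D$,*
$$0\le\sum_{J\subseteq[n]}\mu_{|J|}\,\mathrm{Reg}_f(J)\le W_*\sum_{r=0}^{n-K-1}\binom{r+K}{K}\lambda_\mu(K+1,r).$$

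The proof is in Appendix A.1. Taking $\mu_{K+1}=1$, $\mu_n=-1$ and all other weights zero already extends (1) to every environment:
$$W_*-W_f\le\sum_{|J|=K+1}\mathrm{Reg}_f(J).\tag{2}$$

## 3 Sub-Auction Loss Functions for Welfare Maximization

For coefficients $\gamma=(\gamma_0,\dots,\gamma_n)$, consider the loss
$$\ell_\gamma(f;\mathcal D)=-\sum_{J\subseteq[n]}\gamma_{|J|}\,\langle by,\,z_f(J)\rangle .\tag{3}$$
Its order is at most $\max\{j:\gamma_j\neq0\}$. Its excess risk is $\mathcal E_\gamma(f)=\sum_J\gamma_{|J|}\mathrm{Reg}_f(J)$.

To describe the optimal order, put $d_0=2\sqrt{K(n-K)}$ and define
$$I(t)=\int_{d_0}^{t}\operatorname{artanh}\frac{\sqrt{r^2-d_0^2}}{n-2K}\,dr,\qquad d_\eta=\max\{t\in[d_0,n]:\ I(t)\le\ln(1/\eta)\}.$$
Since $I'(t)\ge(t-d_0)/n$, we have
$$d_\eta\le2\sqrt{K(n-K)}+\sqrt{2n\ln(1/\eta)}.\tag{4}$$

**Theorem 3.1.** *For every $\eta\in(0,1]$ there are coefficients $\gamma$, depending only on $n$, $K$ and $\eta$, such that $\ell_\gamma$ has order at most $d_\eta+7\sqrt n$ and the following holds. In every $K$-slot environment, for all $f$ and $\mathcal D$,*
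$$W_*-W_f\ \le\ \mathcal E_\gamma(f)\ \le\ W_*-W_f+\eta\,W_*.\tag{5}$$
*In particular, $\ell_\gamma$ is calibrated. Moreover, $\mathcal E_\gamma(f)\le\sum_{|J|=K+1}\mathrm{Reg}_f(J)$.*

Appendix A.3 constructs $\gamma$ and proves the theorem. For $K=1$, the last assertion shows that (5) implies (1) on every instance. While (1) can be loose by $\Theta(n^2)W_*$, the new bound is loose by at most $\eta W_*$ for every model. No bound on the bids is needed.

Applying the left side of (5) to $f$ and the right side to $g$, and taking expectations, removes realizability.

**Corollary 3.2.** *For all models $f,g$ and every distribution of $\mathcal D$ under which these expectations are finite,*
$$\mathbb E[W_f]\ge\mathbb E[W_g]-\mathbb E\big[\ell_\gamma(f;\mathcal D)-\ell_\gamma(g;\mathcal D)\big]-\eta\,\mathbb E[W_*].$$
*Hence a minimizer of the expected loss over any class $\mathcal H$ has expected welfare within $\eta\,\mathbb E[W_*]$ of the best in $\mathcal H$.*

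In a position auction, one sort evaluates (3). An ad with $r$ ads ranked above it contributes $-q(r)b_iy_i$, where $q(r)=\sum_{k\le\min(K,r+1)}\alpha_k\binom r{k-1}\lambda_\gamma(k,r-k+1)$ can be tabulated in advance.

### 3.1 Smooth Calibrated Surrogates

We smooth by random perturbation, following Taylor et al. (2008) and Berthet et al. (2020). We perturb the bids, which preserves calibration because $p^*$ is optimal for every bid vector.

Fix $\tau\in(0,1)$. Let $\xi\in\mathbb R^{n\times L}$ be independent of $\mathcal D$, with i.i.d. entries having a $C^\infty$ density supported in $[1-\tau,1]$. Let $\mathcal D^\xi$ be $\mathcal D$ with bids $\xi b$, and set
$$\ell^\tau_\gamma(f;\mathcal D)=\mathbb E_\xi[\ell_\gamma(f;\mathcal D^\xi)].$$
Let $W_f^\tau$ be the expected true welfare when the auction is run on the perturbed bids.

**Theorem 3.3.** *With $\gamma$ from Theorem 3.1, the loss $\ell_\gamma^\tau$ has order at most $d_\eta+7\sqrt n$ and is calibrated. It is $C^\infty$ in the predictions wherever they are all positive. Its excess risk satisfies*
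$$W_*-W_f^\tau-\tau W_*\ \le\ \mathcal E^\tau_\gamma(f)\ \le\ W_*-W_f^\tau+(\eta+\tau)W_*.$$

For a one-sided bound in a position auction, order 2 suffices and the auction itself need not be perturbed. Let
$$\ell^\tau_{\rm pair}(f;\mathcal D)=-\sum_{i\ne j}\mathbb E_\xi\big[\xi_ib_iy_i\,\mathbf 1\{\xi_iu_i>\xi_ju_j\}\big].$$

**Proposition 3.4.** *The loss $\ell^\tau_{\rm pair}$ is calibrated and is $C^\infty$ in positive predictions. In every position auction, each positive $f$ satisfies*
$$W_*-W_f\le2\,\mathcal E^\tau_{\rm pair}(f)+\tau W_*.$$

Both results are proved in Appendix A.4.

### 3.2 Failure of Lower-Order Losses

The next theorem applies to every loss in Definition 2.3, including losses that use $p^*$ itself as a teacher.

**Theorem 3.5.** *Let $0<\eta\le1/(4000K^2)$, and let $d$ be an integer with $1\le d\le d_\eta-5\sqrt n$. There are a position auction with at most $K$ slots, a CTR function $p^*$ and a class $\mathcal H$ of two models with the following property. For every loss of order at most $d$, there is a distribution with $W_*\equiv1$ under which some minimizer of the expected loss over $\mathcal H$ has expected welfare more than $\eta$ below that of the other model.*

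The proof is in Appendix A.5. For such $\eta$, let $d^\star$ be the least order that permits (5) in every $K$-slot environment. Since (5) implies Corollary 3.2, we obtain
$$d_\eta-5\sqrt n\ <\ d^\star\ \le\ d_\eta+7\sqrt n.$$

Both leading constants in (4) are therefore optimal. If $\ln(1/\eta)=o(K)$, then $d^\star\sim2\sqrt{K(n-K)}$. If $K=o(\ln(1/\eta))$ and $\ln(1/\eta)=o(n)$, then $d^\star\sim\sqrt{2n\ln(1/\eta)}$, because in that regime $I(t)\le(1+o(1))t^2/(2n)$ for $t=o(n)$.

Well below order $\sqrt n$, almost all the welfare can be lost.

**Proposition 3.6.** *Let $K=1$ and $c=\lfloor(n-2)/d^2\rfloor\ge1$. For every loss of order at most $d$, there are a class of two models and a distribution with $W_*\equiv1$ under which a minimizer of the expected loss has welfare $0$, while the other model has expected welfare at least $1-10/c$.*

The proof is in Appendix A.6. In particular, no choice of pairwise terms removes the need for realizability in LFRK.

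## 4 Labels from a Teacher Model

Consider a position auction with bids at most $B$. Let $\hat p$ be a teacher with $\frac1n\sum_i\mathbb E[(\hat p(x_i)-p^*(x_i))^2]\le\epsilon$, and put $\hat v_i=b_i\hat p(x_i)$. Define the nonnegative pairwise loss
$$\hat\ell^\tau(f;\mathcal D)=2\sum_{i\ne j}\mathbb E_\xi\big[(\xi_i\hat v_i-\xi_j\hat v_j)_+\,\mathbf 1\{\xi_ju_j>\xi_iu_i\}\big].$$

**Theorem 4.1.** *The loss $\hat\ell^\tau$ is $C^\infty$ in positive predictions, and every positive $f$ satisfies*
$$\mathbb E[W_*]\le\mathbb E[W_f]+\mathbb E[\hat\ell^\tau(f;\mathcal D)]+\tau KB+B\sqrt{2Kn\epsilon}.$$
*The expected loss of $p^*$ is within $2n(n-1)B\sqrt\epsilon$ of the minimum. For $K=1$ and $\epsilon\le1/(2n)$, there is an instance with zero loss and regret exactly $B\sqrt{2n\epsilon}$.*

The proof is in Appendix A.7. For their hinge loss and one slot, Theorem 4.4 of LFRK has the additive terms
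$$\tfrac12n(n-1)B\max\{1,\sigma B-1\}+n(n-1)\sigma B^2\sqrt\epsilon,$$
where $\sigma$ is the slope of the hinge. The first term exceeds the largest possible welfare. Here the two terms become $\tau B$, with $\tau$ arbitrarily small, and $B\sqrt{2n\epsilon}$.

## 5 Conclusion and Future Work

Sub-auctions of about $d_\eta$ ads give a calibrated loss that tracks welfare for every model, and for small $\eta$ this size is necessary. The results concern order and approximation error. The losses are not convex, and we make no claim about the cost of minimizing them, the variance of sampling their terms, or their empirical performance. These questions remain for future work.

## A Omitted Proofs

### A.1 Proof of Proposition 2.5

Give each $J\subseteq[n]$ the signed mass $\mu_{|J|}$. For disjoint $A,N$ with $|A|\le K+1$, call $\{J:A\subseteq J,\ J\cap N=\emptyset\}$ a *box with base $A$*.

**Step 1: boxes have nonnegative mass.** For $a+r<n$, splitting on one more ad gives
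$$\lambda_\mu(a,r)=\lambda_\mu(a+1,r)+\lambda_\mu(a,r+1),\qquad\text{with }\lambda_\mu(a,n-a)=\mu_a.\tag{6}$$
Thus $\lambda_\mu(a,r)=\sum_{t=r}^{n-a-1}\lambda_\mu(a+1,t)$ for $a\le K$. By downward induction on $a$, every box has nonnegative mass. Iterating the sum $K+1$ times shows that the total mass is
$$M:=\lambda_\mu(0,0)=\sum_{r=0}^{n-K-1}\binom{r+K}K\lambda_\mu(K+1,r).$$

**Step 2: each outcome occurs on a box.** Call an objective $c\in\mathbb R^{n\times L}$ *generic* if it takes distinct values on the vertices of $\mathcal P$. Fix a generic $c$ and a vertex $z$ with winner set $A$.

A vertex of a polytope is optimal exactly when no adjacent vertex is better. So $z$ is the maximizer on $\mathcal P_J$ exactly when $A\subseteq J$ and no better neighbor of $z$ lies in $\mathcal P_J$. Each neighbor has at most one winner outside $A$. Hence the set of such $J$ is empty or is a box with base $A$.

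Lexicographic tie-breaking is the same as adding $(\zeta,\zeta^2,\dots,\zeta^{nL})$ to the objective for small $\zeta>0$, and this makes it generic. So $W_f(J)\ge0$ is constant on the cells of a partition into boxes. The same holds for $W_*-W_*(J)\ge0$. By Step 1,
$$\sum_J\mu_{|J|}W_f(J)\ge0,\qquad\sum_J\mu_{|J|}W_*(J)\le MW_*.$$
This proves the upper bound.

**Step 3: the lower bound.** Let $c^0$ be a generic objective whose maximizer on each $\mathcal P_J$ is $z_f(J)$. For each face $G$ of $\mathcal P$ of dimension at least 2, the objectives constant on $G$ form a subspace $V_G$ of codimension at least 2, and $c^0\notin V_G$. Choose a generic $v'$ outside the finitely many proper subspaces $V_G+\mathbb Rc^0$. Such $v'$ are dense.

Put $c^t=(1-t)c^0+tv'$ for $t\in[0,1]$. No $c^t$ lies in any $V_G$, so its maximizing face in each $\mathcal P_J$ is a vertex or an edge. Only finitely many $c^t$ are nongeneric. Choose generic times $0=t_0<\dots<t_T=1$ with at most one nongeneric time between consecutive ones. Let $z^l(J)$ maximize $c^{t_l}$ on $\mathcal P_J$.

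If $z^l(J)\neq z^{l+1}(J)$, both are optimal at the intervening nongeneric time, so they are adjacent. In either case they have at most $K+1$ winners between them. By Step 2, the nonempty sets
$$\{J:\ z^l(J)=z,\ z^{l+1}(J)=z'\}$$
are boxes. For fixed $l$, they partition the subsets of $[n]$.

On such a box, the affine function $t\mapsto\langle c^t,z'-z\rangle$ is nonpositive at $t_l$ and nonnegative at $t_{l+1}$. It is therefore nonnegative at $t=1$. Step 1 gives
$$\sum_J\mu_{|J|}\langle v',\,z^{l+1}(J)-z^l(J)\rangle\ge0.$$
Summing over $l$ yields
$$\sum_J\mu_{|J|}\Big(\max_{z\in\mathcal P_J}\langle v',z\rangle-\langle v',z_f(J)\rangle\Big)\ge0.$$
Let $v'\to v$. ∎

### A.2 Polynomial Estimates

We view polynomials as vectors indexed by $\{0,\dots,n-1\}$, and write $e_t$ for the unit vectors. Fix an integer $s$ with $d_0\le s\le n-1$, and put $X=s^2/n$. Note that $X\ge d_0^2/n\ge3K$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $s$, and let $\theta_t=\|e_t-\Pi e_t\|_2$.

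**Lemma A.1.** *We have $\theta_0\le\dots\le\theta_{K-1}$ and*
$$\frac{e^{-I(s)}}{11X^{3/2}}\le\theta_{K-1}\le e^{-I(s)}.$$

*Proof.* Put $c_t=t(n-t)$. Let $h_0,\dots,h_{n-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,n-1\}$, with $h_j(0)>0$. These are the normalized Hahn polynomials with parameters $\alpha=\beta=0$ and $N=n-1$. They satisfy (Koekoek et al., 2010, §9.5)
$$j(j+1)h_j(t)=c_{t+1}\big(h_j(t)-h_j(t+1)\big)+c_t\big(h_j(t)-h_j(t-1)\big),\tag{7}$$
$$h_j(0)^2=\frac{(2j+1)\,((n-1)!)^2}{(n+j)!\,(n-1-j)!}.\tag{8}$$
Also $\theta_t^2=\sum_{j\ge s}h_j(t)^2\le1$.

For real $y\in(0,n/2]$, let $\omega(y)=2\operatorname{arccosh}\big(s/(2\sqrt{c_y})\big)$ if $4c_y\le s^2$, and $\omega(y)=0$ otherwise. This function is nonincreasing. Let $k^*$ be the largest integer $k\le n/2$ with $4c_k\le s^2$, so that $k^*\ge K$. For $1\le k\le k^*$, the number $\rho_k=e^{\omega(k)}$ satisfies $c_k(2+\rho_k+1/\rho_k)=s^2$.

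Fix $j\ge s$ and put $H_t=(-1)^th_j(t)$. We claim that $H_k\ge\rho_kH_{k-1}>0$ for $1\le k\le k^*$. By (7) at $t=k-1$,
$$c_kH_k=\big(j(j+1)-c_k\big)H_{k-1}-c_{k-1}(H_{k-1}+H_{k-2}).$$
The last term is absent for $k=1$. For $k\ge2$, we have $c_{k-1}\le c_k$ and, by induction, $0<H_{k-2}\le H_{k-1}/\rho_k$. In both cases
$$c_kH_k\ge\big(s^2-2c_k-c_k/\rho_k\big)H_{k-1}=c_k\rho_kH_{k-1},$$
which proves the claim.

It follows that $\theta_k\ge e^{\omega(k)}\theta_{k-1}$ for $1\le k\le k^*$. Using $\theta_{k^*}\le1$ and comparing sums with integrals,
$$\theta_0\exp\Big(\int_1^K\omega\Big)\le\theta_{K-1}\le\exp\Big(-\int_K^{n/2}\omega\Big).\tag{9}$$

Where $\omega(y)>0$, it equals $\int_{2\sqrt{c_y}}^s2(r^2-4c_y)^{-1/2}\,dr$. Moreover $r^2-4c_y=(n-2y)^2-(n^2-r^2)$. For $0\le\kappa\le K$, exchanging the integrals therefore gives
$$\int_\kappa^{n/2}\omega=\int_{2\sqrt{c_\kappa}}^s\operatorname{arccosh}\frac{n-2\kappa}{\sqrt{n^2-r^2}}\,dr=\int_{2\sqrt{c_\kappa}}^s\operatorname{artanh}\frac{\sqrt{r^2-4c_\kappa}}{n-2\kappa}\,dr.\tag{10}$$
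At $\kappa=K$ this is $I(s)$, which proves the upper bound.

For the lower bound, the sum of (8) over $j\ge s$ telescopes:
$$\theta_0^2=\frac{((n-1)!)^2}{(n+s-1)!\,(n-1-s)!}=\frac{n-s}n\prod_{i=1}^{s-1}\frac{n-i}{n+i}.$$
Considering $s\le n/2$ and $s>n/2$ separately shows that $(n-s)/n\ge1/(4X)$. The product is at least $\exp\big(-2\int_0^s\operatorname{artanh}(r/n)\,dr\big)$. By (10) at $\kappa=0$,
$$\theta_0\ge\frac1{2\sqrt X}\exp\Big(-\int_0^{n/2}\omega\Big).$$
On $(0,1]$ we have $\omega(y)\le\ln(s^2/c_y)\le\ln(2X/y)$, so $\int_0^1\omega\le\ln(2eX)$. Now (9) gives $\theta_{K-1}\ge e^{-I(s)}/(4eX^{3/2})$, and $4e<11$. ∎

**Lemma A.2.** *Suppose $Ke^{-2I(s)}\le1/2$. For every $g\in\mathbb R^K$ there is a polynomial $R$ of degree less than $s$ with $R(t)=g_t$ for $0\le t<K$ and $|R(t)|\le\sqrt{2K}\,e^{-I(s)}\|g\|_2$ for integers $K\le t<n$.*

*Proof.* Let $E$ be the leading $K\times K$ block of $\mathrm{Id}-\Pi$. It is positive semidefinite, with trace $\kappa=\sum_{t<K}\theta_t^2\le Ke^{-2I(s)}\le1/2$. Extend $(\mathrm{Id}-E)^{-1}g$ by zeros and apply $\Pi$ to obtain $R$. Then $R$ agrees with $g$ on the first $K$ points, and
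$$\|R\|_2^2=g^\top(\mathrm{Id}-E)^{-1}g\le(1+2\kappa)\|g\|_2^2.$$
Thus $\sum_{t\ge K}R(t)^2\le2\kappa\|g\|_2^2$. ∎

**Lemma A.3.** *Let $m=\lfloor\sqrt{n/K}\rfloor$. There is a polynomial $F$ of degree $m-1$ with $0\le F\le1$ on $[0,n]$, with $F\ge2/3$ on $[0,K]$, and with*
$$\sum_{t=0}^{n-1}F(t)^2\le9K,\qquad\sum_{t=0}^{n-1}(t+1)F(t)^3\le35K^2.$$

*Proof.* Write $t/n=\sin^2\vartheta$ and take the Fejér kernel
$$F(t)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2=\frac1{m^2}\sum_{l,l'=1}^m\cos\big(2(l-l')\vartheta\big).$$
It has degree $m-1$ in $\cos2\vartheta=1-2t/n$ and takes values in $[0,1]$. The inequality $\cos2k\vartheta\ge1-2k^2\sin^2\vartheta$ gives $F(t)\ge1-m^2t/(3n)\ge2/3$ for $t\le K$.

Also $F(t)\le n/(m^2t)\le4K/t$. Split each sum at $t=4K$. The first is at most $(4K+1)+4K$, and the second is at most $(4K+1)(2K+1)+20K^2$. ∎

We will also use the following consequence of $I'(r)\ge\sqrt{r^2-d_0^2}/n$. For $d_0\le t\le n-4\sqrt n$,
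$$I(t+4\sqrt n)-I(t)\ge\frac1n\int_0^{4\sqrt n}\sqrt{2ty}\,dy\ge7\,(t^2/n)^{1/4}.\tag{11}$$

### A.3 Proof of Theorem 3.1

Let $\mathbf e_j$ denote the coefficient vector with weight one on size $j$ and zero elsewhere. If $d_\eta+7\sqrt n\ge n$, take $\gamma=\mathbf e_n$ and use (2).

Otherwise $I(d_\eta)=\ln(1/\eta)$, and $s=\lceil d_\eta+4\sqrt n\rceil\le n-1$. By (11) and $7K^{1/4}\ge\ln(420K^{3/2})$,
$$e^{-I(s)}\le\frac{\eta}{420K^{3/2}}.$$

**The polynomial.** Put $\delta=\eta/(70K)$. Apply Lemma A.2 to
$$g_t=F(K-1)^{-3}\,\mathbf 1\{t=K-1\}-\delta,\qquad0\le t<K.$$
Since $\|g\|_2\le27/8+\delta\sqrt K\le4$, we get $|R(t)|\le\delta$ for $K\le t<n$. The polynomial $Q=F^3(R+\delta)$ therefore vanishes at $0,\dots,K-2$, equals $1$ at $K-1$, and satisfies $0\le Q(t)\le2\delta F(t)^3$ for integers $K\le t<n$.

Because of its zeros, we can write $Q(t)=\binom t{K-1}w(t-K+1)$ for a polynomial $w$. Then $w(0)=1$, and $0\le w(r)\le1$ for integers $1\le r\le n-K-1$. Using $\binom{t+1}K=\frac{t+1}K\binom t{K-1}$ and Lemma A.3,
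$$\sum_{r=1}^{n-K-1}\binom{r+K}Kw(r)=\frac1K\sum_{t=K}^{n-2}(t+1)Q(t)\le70K\delta=\eta.\tag{12}$$

**The coefficients.** Write $\nabla w(r)=w(r)-w(r+1)$. Set $\gamma_0=\dots=\gamma_K=0$ and
$$\gamma_{K+1+j}=(\nabla^jw)(n-K-1-j),\qquad0\le j\le n-K-1.$$
These vanish for $j>\deg w$. So the order is at most
$$K+1+\deg w=\deg Q+2\le s+3m-2\le d_\eta+7\sqrt n.$$
The arrays $\lambda_\gamma(K+1+j,r)$ and $(\nabla^jw)(r)$ both obey the recursion and boundary values in (6), so they coincide. In particular, $\lambda_\gamma(K+1,r)=w(r)$.

**The inequalities.** For $\mu=\gamma-\mathbf e_n$, we have $\lambda_\mu(K+1,r)=w(r)-\mathbf 1\{r=0\}\ge0$. Proposition 2.5 and (12) give $0\le\mathcal E_\gamma(f)-(W_*-W_f)\le\eta W_*$, which is (5).

For $\mu=\mathbf e_{K+1}-\gamma$, we have $\lambda_\mu(K+1,r)=1-w(r)\ge0$. Proposition 2.5 then gives the last assertion. ∎

### A.4 Proofs of Theorem 3.3 and Proposition 3.4

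*Proof of Theorem 3.3.* After averaging over $\xi$, the term indexed by $J$ still depends only on the ads in $J$. Theorem 3.1 applied to each $\mathcal D^\xi$ gives calibration.

Let $\varphi$ be the density of an entry of $\xi$, and let $z^c(J)$ be the allocation chosen for objective $c$. For positive $u$, the substitution $c=\xi u$ turns the expectation for $J$ into
$$\int\big\langle (c/u)\,by,\ z^c(J)\big\rangle\prod_{i,l}\frac{\varphi(c_{il}/u_{il})}{u_{il}}\,dc.$$
The factor $z^c(J)$ is bounded and does not depend on $u$. The rest is smooth, with support in $c$ bounded locally uniformly in $u$. We may therefore differentiate under the integral any number of times.

Finally, fix $\xi$ and let $z$ be the allocation chosen from all $n$ ads. The optimal welfare for $\mathcal D^\xi$ lies in $[(1-\tau)W_*,W_*]$, and $0\le\langle v,z\rangle-\langle\xi v,z\rangle\le\tau W_*$. So the regret for $\mathcal D^\xi$ is within $\tau W_*$ of $W_*-\langle v,z\rangle$. Apply (5) to $\mathcal D^\xi$ and average. ∎

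*Proof of Proposition 3.4.* Smoothness follows from the same substitution. Each unordered pair contributes at least $-\mathbb E_\xi\max(\xi_iv_i,\xi_jv_j)$ to the risk, with equality at $p^*$. So the loss is calibrated, and for positive $f$,
$$\mathcal E^\tau_{\rm pair}(f)=\sum_{i\ne j}\mathbb E_\xi\big[(\xi_iv_i-\xi_jv_j)_+\mathbf 1\{\xi_ju_j>\xi_iu_i\}\big].\tag{13}$$

Fix $k\le K$, and let $T^*$ and $T$ be the top $k$ ads under $v$ and $u$. Match each $i\in T^*\setminus T$ with a distinct $j\in T\setminus T^*$. Since $u_j\ge u_i>0$, the indicator in (13) equals one whenever $\xi_j>\xi_i$, which has probability $1/2$. The pair thus contributes at least $\frac12((1-\tau)v_i-v_j)$. Summing over the matched pairs,
$$\sum_{i\in T^*}v_i-\sum_{j\in T}v_j\le2\,\mathcal E^\tau_{\rm pair}(f)+\tau\sum_{i\in T^*}v_i.$$
Multiply by $\alpha_k-\alpha_{k+1}$, with $\alpha_{K+1}=0$, and sum over $k$. ∎

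### A.5 Proof of Theorem 3.5

**From moments to auctions.** Suppose two distributions $\nu_0,\nu_1$ on $\{0,\dots,n-1\}$ have the same first $d$ moments. Let $\bar\nu_a$ be the law of a uniformly random string in $\{0,1\}^{n-1}$ whose weight is drawn from $\nu_a$. Given the weight, the probability of a fixed pattern on $d$ coordinates is a polynomial of degree at most $d$ in that weight. So $\bar\nu_0$ and $\bar\nu_1$ agree on every set of $d$ coordinates.

Take unit bids and $k$ slots of multiplier one. Ad 1 has a special feature, on which $p^*=1$ and $f_1=f_2=1/2$. Every other ad has a feature $(x',x'')\in\{0,1\}^2$, on which
$$p^*=0,\qquad f_1=\tfrac14+\tfrac12x',\qquad f_2=\tfrac14+\tfrac12x''.$$
Labels equal CTRs, and $W_*=1$. Draw the strings $(x',x'')$ either from $\bar\nu_0\otimes\bar\nu_1$ or from $\bar\nu_1\otimes\bar\nu_0$.

For each model, a loss of order at most $d$ has the same expectation under both laws. So it has the same minimizers in $\mathcal H=\{f_1,f_2\}$. Under the first law, the two models have expected welfare $\nu_0\{t<k\}$ and $\nu_1\{t<k\}$. Under the second, these values are exchanged. Under one of the laws, a minimizer therefore loses $|\nu_0\{t<k\}-\nu_1\{t<k\}|$.

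**Choosing the moments.** Let $\mathrm{err}(g)$ be the distance in $\ell_\infty$ from $g\in\mathbb R^n$ to the polynomials of degree at most $d$. By linear programming duality, $\mathrm{err}(g)=\langle g,\psi\rangle$ for some $\psi$ orthogonal to those polynomials with $\|\psi\|_1=1$. Write $\psi=(\nu_0-\nu_1)/2$, where $\nu_0,\nu_1$ are probability distributions. For $g=\mathbf 1\{t<k\}$, the welfare gap above is then $2\,\mathrm{err}(g)$.

Since $e_{K-1}=\mathbf 1\{t<K\}-\mathbf 1\{t<K-1\}$, some positive $k\in\{K-1,K\}$ gives a gap of at least $\mathrm{err}(e_{K-1})$. It remains to show that this exceeds $\eta$.

Let $s=\max\{\lceil d_0\rceil,\lfloor d_\eta-4\sqrt n\rfloor\}$. Then $\max\{d_0,d+m\}\le s\le n-1$. If $P$ attains $\mathrm{err}(e_{K-1})$, then $FP$ has degree less than $s$. By Lemma A.3,
$$\tfrac23\theta_{K-1}\le\|F\cdot(P-e_{K-1})\|_2\le3\sqrt K\,\mathrm{err}(e_{K-1}).$$
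Lemma A.1 and $K\le X$ now give
$$\mathrm{err}(e_{K-1})\ge\frac{e^{-I(s)}}{50X^2}.\tag{14}$$

There are two cases.

1. *$s=\lfloor d_\eta-4\sqrt n\rfloor$.* By (11), $\ln(1/\eta)\ge I(d_\eta)\ge I(s)+7X^{1/4}$. Since $7y>\ln50+8\ln y$ for $y\ge1$, the right side of (14) exceeds $\eta$.
2. *$s=\lceil d_0\rceil$.* Here $s^2-d_0^2\le2n$, so $I(s)\le\operatorname{artanh}\sqrt{8/n}<1$. Also $X\le(2\sqrt K+1/4)^2\le5.07K$. The right side of (14) then exceeds $1/(4000K^2)\ge\eta$. ∎

### A.6 Proof of Proposition 3.6

We use quadratically spaced points, as in Špalek (2008) and Bun and Thaler (2013). Let
$$S=\{0\}\cup\{1+ci^2:0\le i\le d\}\subseteq\{0,\dots,n-1\}.$$
The divided-difference weights $\psi(t)=\prod_{t'\in S\setminus\{t\}}(t'-t)^{-1}$ annihilate polynomials of degree at most $d$. They are positive at $0$ and at the points with odd $i$, and negative at the other points. Let $\nu_0,\nu_1$ be their normalized positive and negative parts. These have the same first $d$ moments, and $\nu_1(0)=0$.

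For $i\ge1$, we have $\prod_{0\le l\le d,\,l\ne i}|i^2-l^2|=(d+i)!\,(d-i)!/2\ge(d!)^2/2$. Hence
$$\frac{|\psi(1+ci^2)|}{\psi(0)}\le\frac2{ci^2}\prod_{l\ge1}\Big(1+\frac1{l^2}\Big)=\frac{2\sinh\pi}{\pi\,ci^2}.$$
The sum over odd $i$ is less than $10/c$, so $\nu_0(0)\ge1-10/c$. Apply the first part of Appendix A.5 with $k=1$. ∎

### A.7 Proof of Theorem 4.1

For positive $f$, (13) shows that $\hat\ell^\tau$ is twice the excess risk of $\ell^\tau_{\rm pair}$ when $\hat p$ is taken as the true CTR. In particular it is smooth.

Let $z^*=z_{p^*}([n])$ and $z=z_f([n])$. Each has at most $K$ nonzero entries, all in $[0,1]$, so $\|z^*-z\|_2\le\sqrt{2K}$. Applying Proposition 3.4 with $\hat p$ in place of $p^*$ gives
$$W_*-W_f=\langle\hat v,z^*-z\rangle+\langle v-\hat v,z^*-z\rangle\le\hat\ell^\tau(f;\mathcal D)+\tau KB+\sqrt{2K}\,\|v-\hat v\|_2.$$
By Jensen's inequality, $\mathbb E\|v-\hat v\|_2\le B\sqrt{n\epsilon}$. This proves the welfare bound.

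When $\xi_jv_j>\xi_iv_i$, we have $(\xi_i\hat v_i-\xi_j\hat v_j)_+\le|\hat v_i-v_i|+|\hat v_j-v_j|$. Therefore
$$\mathbb E[\hat\ell^\tau(p^*;\mathcal D)]\le2(n-1)\sum_i\mathbb E|\hat v_i-v_i|\le2n(n-1)B\sqrt\epsilon.$$
The loss is nonnegative, so the second claim follows.

For the last claim, let all bids equal $B$ and put $\beta=\sqrt{n\epsilon/2}\le1/2$. Give ads 1 and 2 the true CTRs $\frac12-\beta$ and $\frac12+\beta$, and let the teacher predict $\frac12$ for both. Let $\hat p=p^*=\frac14$ on the other ads. The teacher's mean squared error is $\epsilon$. The model $f=\hat p$ has zero loss and selects ad 1, so its regret is $2\beta B=B\sqrt{2n\epsilon}$. ∎
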